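# Compiling Ramifications into Successor State Axioms: A Homomorphism Preservation Theorem for Faithful Compilations over Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal rules describe the indirect effects of actions and may be recursive. Successor state axioms describe all effects without recursion. We study when the former can be compiled into the latter over finite domains. A compilation may use arithmetic, aggregates, and auxiliary fluents of any arity with arbitrary initial values, but it must not multiply the number of models exponentially.

We prove that a ramification preserved under homomorphisms has such a compilation for every choice of direct effect axioms if and only if it is equivalent to finitely many nonrecursive rules. For arbitrary ramifications, including nonmonotonic ones, the existence of such compilations implies a locality property. Under the same restriction on the number of models, linear recursion, as provided by the effect constraints of the event calculus, cannot replace Horn causal rules. No complexity-theoretic assumption is used. When arithmetic is allowed, the restriction on the number of models cannot be dropped.

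## 1. Introduction

Successor state axioms (Reiter, 2001) and causal rules (Lin, 1995) are two standard ways to describe change in the situation calculus. A successor state axiom defines the next value of a fluent explicitly from the current state, which is what makes regression possible. Causal rules say how effects produce further effects, called ramifications. Procedures that turn causal rules into successor state axioms have long been known, but they exclude recursion (McIlraith, 2000; Lin, 2003).

Lee and Palla (2012) avoid this limitation by translating the situation calculus and the event calculus into answer set programs. They count the treatment of recursive axioms among the main advantages of their method over those based on completion. This leaves a basic question: is recursion needed, or could a better compiler remove it?

The fact that transitive closure is not first-order definable does not answer the question, because a successor state axiom can consult the previous state. In Lee and Palla's example of the robot Robby, who opens doors one at a time, the recursively defined accessibility relation does have a successor state axiom. With auxiliary fluents, reachability can even be maintained when single edges are added to and removed from an initially empty graph (Datta, Kulkarni, Mukherjee, Schwentick, & Zeume, 2018). A negative answer must therefore defeat every choice of auxiliary fluents.

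We give such an answer over finite domains. It applies to *faithful* compilations, which preserve models one-to-one, and more generally to compilations that multiply the number of models subexponentially. For these we prove the following.

- Let a ramification be preserved under homomorphisms. This includes every Datalog definition. It can be compiled in the presence of arbitrary direct effect axioms exactly when it is equivalent to finitely many nonrecursive rules. One fixed action, which only adds facts, defeats every other such ramification (Theorem 1).
- Every ramification that can be compiled in the presence of that action, monotonic or not, satisfies a locality property (Theorem 2).
- There is a theory with two Horn causal rules that cannot be compiled even if successor state axioms may use transitive closure (Theorem 3).

Theorem 1 extends the theorems of Ajtai and Gurevich (1994) and Rossman (2008) from definability in one state to maintenance across states. Its proof has two parts. The first hides one bit of information from all auxiliary fluents. The second shows that a homomorphism-preserved ramification that never reveals this bit needs no recursion.

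The results do not cover compilations that choose a linear order on the objects. With arithmetic, such compilations always exist (Proposition 1). Without arithmetic, we leave their existence open.

Section 2 reviews the two formalisms and defines compilations. Section 3 states the main results, and Section 4 presents the two propositions behind them. Section 5 treats the event calculus, and Section 6 discusses related work. All proofs are in Appendix A.

## 2. Causal Rules and Successor State Axioms

There are finitely many fluent names and action names, with objects as arguments. We assume unique names and domain closure for fluents and actions, and we assume that every action is always possible. A *fact* is a fluent name applied to objects. A *state* is a finite nonempty set of objects together with a set of facts about them. We omit *Holds* and the situation argument when they are clear.

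### 2.1 Review: Lin's Causal Action Theories

We divide fluents into *derived* and *non-derived* ones, and designate some of the latter as *basic*. A *direct effect axiom* has the form

$$\gamma(\mathbf x,\mathbf z,s)\rightarrow \mathit{Caused}(F(\mathbf x),V,\mathit{do}(\alpha(\mathbf z),s)),\tag{1}$$

where $F$ is non-derived, $V$ is a truth value, and $\gamma$ is a first-order formula about situation $s$. A *Horn causal rule* has the form

$$\bigwedge_i \mathit{Holds}(B_i(\mathbf y_i),s)\wedge\bigwedge_j \mathit{Caused}(P_j(\mathbf x_j),\mathit{true},s)\rightarrow \mathit{Caused}(P(\mathbf x),\mathit{true},s).\tag{2}$$

Here the $B_i$ are basic, $P$ and the $P_j$ are derived, all object arguments are variables, and every variable of $\mathbf x$ occurs on the left. We abbreviate (2) as a logic program rule with head $P(\mathbf x)$.

A causal action theory circumscribes *Caused* in these axioms. It adds that a fluent takes any value it is caused to have, and otherwise keeps its previous value (Lin, 1995; Lee & Palla, 2012, Section 4.1).

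### 2.2 Review: Reiter's Basic Action Theories

A basic action theory has first-order axioms about the initial situation and, for each fluent $F$ and action $\alpha$, a *successor state axiom*

$$\mathit{Holds}(F(\mathbf x),\mathit{do}(\alpha(\mathbf z),s))\leftrightarrow\Phi_{F,\alpha}(\mathbf x,\mathbf z,s),\tag{3}$$

whose right-hand side is about $s$ only. Repeated substitution of (3) expresses the value of a fluent after a fixed number of actions by a formula about the initial state. This is *regression*.

### 2.3 Ramifications

An *instance* is a finite set of basic facts. A *homomorphism* from an instance $A$ to an instance $A'$ is a map on objects that sends every fact of $A$ to a fact of $A'$.

**Definition 1** *A* ramification *$R$ assigns to each instance $A$ a set $R(A)$ of derived facts about the objects occurring in $A$, and commutes with renaming of objects.*

- *$R$ is* positive *if every homomorphism from $A$ to $A'$ sends $R(A)$ into $R(A')$.*
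- *$R$ is* bounded *if it is defined by finitely many rules (2) with no derived fluents in their bodies.*

A finite set of Horn causal rules defines a positive ramification by its least model. That ramification is bounded exactly when a fixed number of rounds of rule application suffices on all instances. If the heads may be disjunctions, the facts true in all minimal models again form a positive ramification. Rules with negation give ramifications that need not be positive.

**Definition 2** *An* environment *$E$ is a finite set of axioms (1) that never cause a fact to be both true and false. The theory $\mathcal D(R,E)$ has as initial states all states whose derived facts are $R(A)$, where $A$ is the set of basic facts of the state. An action changes the non-derived facts according to $E$ and inertia, after which the derived facts are recomputed by $R$.*

Under Lin's frame axiom, a derived fact persists after its cause disappears. Corollary 1 covers that reading as well.

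**Example 1** The rules

$$\mathit{Acc}(x,y)\leftarrow \mathit{Open}(x,y),\qquad \mathit{Acc}(x,z)\leftarrow \mathit{Acc}(x,y),\mathit{Acc}(y,z)\tag{4}$$

define an unbounded positive ramification. If the only action is $\mathit{open}(u,v)$, which causes $\mathit{Open}(u,v)$, then the next value of $\mathit{Acc}(x,y)$ is

$$\mathit{Acc}(x,y)\vee\big((x=u\vee \mathit{Acc}(x,u))\wedge(v=y\vee \mathit{Acc}(v,y))\big).$$

### 2.4 Compilations

We make the target language generous. Besides objects, it has a nonempty sort of *values*, carrying any fixed relations. An example is the integers with arbitrary, even noncomputable, arithmetic relations. Auxiliary fluents may have arguments of both sorts. Functions are represented by their graphs, and situation-independent symbols by fluents that never change.

*Formulas* are built from fluent atoms, equalities and relations between values, using connectives, quantifiers over values, and *aggregates*

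$$\Gamma_{\mathbf x,v}(\varphi;\,v').$$

An aggregate binds a tuple $\mathbf x$ of object variables and a value variable $v$. It forms the multiset that contains each value $v$ once for every $\mathbf x$ satisfying $\varphi(\mathbf x,v)$. It then asserts that this multiset stands in a given relation $\Gamma$ to $v'$. Any relation $\Gamma$ is allowed. Quantification over objects, counting, sums and maxima are special cases.

**Definition 3** *A* compilation *of a theory $\mathcal D$ consists of finitely many auxiliary fluents, axioms (3) for all fluents with formulas as above on the right, and a class $\mathcal I$ of states for the enlarged language, such that*

- *$\mathcal I$ is closed under renaming of objects;*
- *dropping the auxiliary fluents from the members of $\mathcal I$ gives exactly the initial states of $\mathcal D$;*
- *from each member of $\mathcal I$, after each sequence of actions, the axioms give the original fluents the same values as $\mathcal D$ does.*

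*Its* multiplicity *$\mu(n)$ is the largest number of members of $\mathcal I$ that expand one initial state with $n$ objects. The compilation is* faithful *if $\mu(n)=1$ for all $n$. It is* subexponential *if, for every $\varepsilon>0$, we have $\mu(n)<2^{\varepsilon n}$ for infinitely many $n$.*

The class $\mathcal I$ need not be definable or computable. A compilation is faithful whenever the initial values of its auxiliary fluents are defined from the initial state, whether by formulas, logic programs or any other means. A compilation that first chooses $o(n/\log n)$ distinguished objects is still subexponential.

## 3. Compiling Ramifications into Successor State Axioms

The following environment $E_{\mathit{key}}$ depends only on the list of basic fluents. It has one action $\mathit{pick}(z)$, which causes a new fluent $\mathit{Has}(z)$ to be true. For each basic fluent $B$ of arity $r$, it has a new fluent $\mathit{Lock}_B$ of arity $2r$, which never changes, and the axiom

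$$\exists z_1\dots z_r\Big(\mathit{Lock}_B(z_1,\dots,z_r,\mathbf x)\wedge\bigwedge_{i}(z_i=z\vee \mathit{Has}(z_i))\Big)\rightarrow \mathit{Caused}(B(\mathbf x),\mathit{true},\mathit{do}(\mathit{pick}(z),s)).\tag{5}$$

For the fluent *Open*, this says that a door opens as soon as Robby has picked up a pair of keys that fits it.

**Theorem 1** *For every positive ramification $R$, the following conditions are equivalent over finite domains.*

*(a) $R$ is bounded.*

*(b) For every environment $E$, the theory $\mathcal D(R,E)$ is equivalent to a basic action theory without auxiliary fluents.*

*(c) $\mathcal D(R,E_{\mathit{key}})$ has a faithful compilation.*

*(d) $\mathcal D(R,E_{\mathit{key}})$ has a subexponential compilation.*

Thus there are only two cases. Either no auxiliary fluent is needed in any environment, or every compilation for $E_{\mathit{key}}$ has multiplicity $2^{\Omega(n)}$. The rules (4) fall under the second case, despite Example 1.

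**Corollary 1** *If $R$ is given by finitely many Horn causal rules, Theorem 1 also holds with Lin's causal action theory for these rules and $E$ in place of $\mathcal D(R,E)$.*

Known results on boundedness therefore transfer. For Horn causal rules, the conditions of Theorem 1 are undecidable in general (Gaifman, Mairson, Sagiv, & Vardi, 1993). They are decidable when all derived fluents are unary (Cosmadakis, Gaifman, Kanellakis, & Vardi, 1988).

For ramifications that are not positive, we obtain a necessary condition. Distance in an instance is measured in the graph that joins objects occurring in a common fact. The *$h$-neighborhood* of a tuple consists of the objects within distance $h$ of it and the facts about only those objects.

**Theorem 2** *Let $R$ be any ramification such that $\mathcal D(R,E_{\mathit{key}})$ has a subexponential compilation. Then there is a number $h$ with the following property. Let $\mathbf a,\mathbf b$ be tuples at distance greater than $2h+1$ in an instance $A$, and suppose that an isomorphism between their $h$-neighborhoods sends $\mathbf a$ to $\mathbf b$. Then, for every derived fluent $P$ of matching arity,*

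$$P(\mathbf a)\in R(A)\quad\text{iff}\quad P(\mathbf b)\in R(A).$$

**Example 2** Let $R(A)$ consist of the derived facts true in the well-founded model of $A$ and the rule $\mathit{Lit}(y)\leftarrow \mathit{Next}(x,y),\ \mathit{not}\ \mathit{Lit}(x)$. On a long path, every second object is lit. This violates the conclusion of Theorem 2, so $\mathcal D(R,E_{\mathit{key}})$ has no subexponential compilation.

Some bound on multiplicity is necessary in both theorems.

**Proposition 1** *Every theory $\mathcal D(R,E)$ has a compilation of multiplicity $n!$ whose values are the natural numbers with suitable relations.*

## 4. Hiding a Twist from Auxiliary Fluents

Theorems 1 and 2 rest on pairs of instances that no subexponential compilation can tell apart. Bits are added modulo 2.

**Definition 4** *A* layered instance *of height $h\ge1$ is an instance $C$ in which every object is either* plain *or a pair $(b,y)$. Here $b$ is a* label *with a* layer *$\lambda(b)\in\{0,\dots,h\}$, and $y\in\{0,1\}$ is a* sheet*. A fact* meets *the layers of its arguments.*

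*For a fact $f$ and a function $\delta:\{0,\dots,h\}\to\{0,1\}$, the fact $f+\delta$ is obtained by replacing each argument $(b,y)$ with $(b,y+\delta(\lambda(b)))$. We say that $\delta$* fits *$f$ if $\delta(t-1)=\delta(t)$ whenever $f$ meets both $t-1$ and $t$. For $e\in\{0,1\}$, let*

$$C_e=\{f+\delta\ :\ f\in C,\ \delta\text{ fits }f,\ \delta(0)=0,\ \delta(h)=e\}.$$

**Example 3** Let $C$ be a path on sheet 0 through layers $0,\dots,h$, where $h\geq 3$. Both $C_0$ and $C_1$ consist of two parallel paths. The path starting in layer 0 reaches layer $h$ in $C_0$, but not in $C_1$.

**Proposition 2** *Let $R$ be any ramification such that $\mathcal D(R,E_{\mathit{key}})$ has a subexponential compilation. Then the following holds for all sufficiently large $h$.*

> $(\ast_h)$ *For every layered instance $C$ of height $h$, the sets $R(C_0)$ and $R(C_1)$ agree on all facts whose arguments are plain or in layer 0.*

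The idea is to leave undecided, in the initial state, how the sheets of consecutive layers are to be matched. If all fluents have at most $k$ object arguments, we let $k$ keys decide these matchings, each key deciding every $k$th one. A fact about a layered object mentions fewer than $k$ keys. So in any $k$ consecutive steps there is one where a symmetry of the initial state exchanges the sheets and fixes those keys. Regression through the $k+1$ actions that produce $C_e$ is too shallow to locate the exchange.

**Proposition 3** *A positive ramification that satisfies $(\ast_h)$ for some $h\ge 1$ is bounded.*

The proof applies all possible twists to an instance, and then does the same to the result. The first round destroys long walks. After the second round, what remains maps homomorphically back to the original instance through a pattern of bounded depth.

## 5. Compiling Causal Rules into the Event Calculus

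The event calculus describes indirect effects by *effect constraints* (Mueller, 2006)

$$\gamma\wedge\pi_1(e,f_1,t)\rightarrow\pi_2(e,f_2,t),$$

where $\pi_1$ and $\pi_2$ are *Initiates* or *Terminates*. This recursion is linear.

Consider discrete descriptions made of effect axioms and effect constraints whose conditions concern the current state only. Assume that one event happens at each timepoint and that no fluent is released. The effects of an event are then those reachable from its direct effects along a first-order definable relation. Such a description therefore gives axioms (3) that use transitive closure, with values coding the fluent names and the two predicates.

A *TC-compilation* is defined as in Definition 3, except that formulas may also use, with any nesting, the operator $\mathrm{TC}_{\mathbf x,\mathbf y}[\psi](\mathbf u,\mathbf v)$. It asserts that a finite nonempty sequence of $\psi$-steps leads from $\mathbf u$ to $\mathbf v$. The tuples may contain both objects and values.

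**Theorem 3** *Let $R$ be given by the Horn causal rules*

$$\mathit{On}(x)\leftarrow \mathit{Has}(x),\qquad \mathit{On}(z)\leftarrow \mathit{Gate}(x,y,z),\mathit{On}(x),\mathit{On}(y),$$

*and let $E$ say only that $\mathit{pick}(z)$ causes $\mathit{Has}(z)$. Then $\mathcal D(R,E)$ has no subexponential TC-compilation.*

So this part of the event calculus cannot faithfully simulate Lin's causal action theories, whatever auxiliary fluents it uses. The theorem does not concern descriptions that guess the next state using released fluents and check it using state constraints.

## 6. Related Work

McIlraith (2000) and Lin (2003) obtain successor state axioms from causal information under restrictions that exclude recursion. Denecker and Ternovska (2007) and Lee and Palla (2012) retain recursion, using inductive definitions and stable models respectively. Thiébaux, Hoffmann, and Nebel (2005) show, under complexity assumptions, that eliminating derived predicates from planning domains requires superpolynomial growth in descriptions or plans. Our lower bounds are unconditional and concern one fixed theory at a time, but they keep the actions unchanged and restrict multiplicity.

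Successor state axioms with auxiliary fluents are essentially the dynamic programs of Patnaik and Immerman (1997). Environments correspond to the definable changes of Schwentick, Vortmeier, and Zeume (2018). Those authors maintain undirected reachability under insertions defined from the edge relation, whereas axiom (5) reads an additional relation. Earlier lower bounds for reachability restrict the arity or the degrees of the auxiliary relations (Dong & Su, 1998; Dong, Libkin, & Wong, 2003), or forbid quantifiers in updates.

The closest work concerns invariant initialization, which corresponds to faithfulness. Zeume and Schwentick (2015) show that, in this setting, quantifier-free updates cannot maintain reachability with any arity. Grädel and Siebertz (2012) show that first-order updates with logically defined initialization cannot maintain equal cardinality or tree isomorphism. Counting overcomes those two lower bounds. Theorem 1 permits quantifiers, counting and any arity together, and classifies all homomorphism-preserved queries.

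A first-order definable ramification has a faithful compilation in every environment. For such ramifications, Theorem 1 amounts to the finite homomorphism preservation theorem (Rossman, 2008), whose Datalog case is due to Ajtai and Gurevich (1994).

Several ingredients of our proofs come from earlier work.

- Twisting two sheets goes back to Cai, Fürer, and Immerman (1992). Rossman (2025) uses a construction of that kind to prove homomorphism preservation.
- Aggregates are handled by bijections, following Hella (1996) and Hella, Libkin, Nurmonen, and Wong (2001).
- The exchange of neighborhoods in Theorem 2 follows Grohe and Schwentick (2000).
- The decomposition in Proposition 3 is modeled on the splitter game of Grohe, Kreutzer, and Siebertz (2017).
- Lemma 3 is a form of the lower bound for searching trees (Parsons, 1978).

## 7. Conclusion

Over finite domains, and for compilations that multiply models subexponentially, a positive ramification has successor state axioms in every environment exactly when it has a finite nonrecursive definition. Auxiliary fluents, precomputation and arithmetic do not move this boundary. In this sense, the recursion that Lee and Palla's reformulation retains cannot be removed by a better compiler.

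Two questions remain open. One is an exact classification of ramifications that are not positive. The other is whether the lower bounds hold for first-order compilations without values that may order the objects.

## Appendix A. Proofs

### A.1 Frames

Fix a subexponential compilation, or TC-compilation, of a theory $\mathcal D(R,E)$. Let $k\ge2$ bound the number of object arguments of all its fluents.

A *frame* has a finite set $T$ of *steps*, each with one of $k$ *colors*. It also has a finite set of *labels* $b$, each with a *support* $D(b)\subseteq T$. Its objects are of three kinds:

- finitely many *plain* objects;
- the pairs $(b,y)$, where $b$ is a label and $y\in\{0,1\}$;
- for each color $i$, one *key* $z$ of color $i$ for each assignment of bits $z(t)$ to the steps $t$ of color $i$.

We write $o_i$ for the all-zero key of color $i$.

For a step $t$, the *twist* $\tau_t$ sends $(b,y)$ to $(b,y+1)$ whenever $t\in D(b)$, and fixes all other objects. The *flip* $g_t$ does the same, and in addition changes the bit $z(t)$ of every key $z$ of the color of $t$. The flips generate a finite group $G$.

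A nonempty set $I\subseteq T$ is *clear* for a tuple $\mathbf a$ if, for every $(b,y)$ in $\mathbf a$, the support $D(b)$ contains $I$ or is disjoint from it. Then $\tau_t\mathbf a$ is the same for all $t\in I$, and we denote it by $\tau_I\mathbf a$. Objects outside the frame count as plain. Twists do not affect values, and we suppress value parameters.

**Lemma 1** *Let $M$ be a set of non-derived facts of $\mathcal D(R,E)$ about the objects of a frame, invariant under $G$. There is a state $S\in\mathcal I$ such that*

*(i) its original non-derived facts are those of $M$ and of some copies of $M$ on disjoint sets of objects;*

*(ii) every atomic formula has the same truth value in $S$ at $\mathbf a$ and at $\tau_I\mathbf a$, whenever $I$ is clear for $\mathbf a$ and contains steps of all colors.*

**Proof.** Let the frame have $p$ objects. Choose $n\ge p$ with $\mu(n)<2^{n/(2kp)}$, and put $N=\lfloor n/p\rfloor$. Then $\mu(n)<2^{N/k}$.

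Form the initial state with $n$ objects from $N$ copies of the frame and of $M$, together with unused objects. It is invariant under $G^N$, because $R$ commutes with renaming. Let $S\in\mathcal I$ expand it, and let $H\le G^N$ be the stabilizer of $S$. All images of $S$ under $G^N$ are expansions in $\mathcal I$ of the same state. So $H$ has index less than $2^{N/k}$.

Call copy $i$ *free* if, for every $g\in G$ and every set $J$ of fewer than $k$ other copies, some element of $H$ acts as $g$ on copy $i$ and trivially on the copies in $J$. Suppose that no copy is free, and choose a set $J_i$ witnessing this for each $i$. In a random ordering of the copies, $i$ follows all members of $J_i$ with probability at least $1/k$. Fix an ordering in which this happens for at least $N/k$ copies.

Let $H_i$ be the subgroup of $H$ that acts trivially on all copies before $i$. The order of $H$ is the product, over $i$, of the order of the projection of $H_i$ to copy $i$. When $i$ follows all of $J_i$, this projection is a proper subgroup of $G$. Hence $H$ has index at least $2^{N/k}$, a contradiction.

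So some copy is free, and we identify it with the given frame. An atomic formula involves at most $k$ objects. If none of them is a pair $(b,y)$ of this frame, (ii) is trivial. Otherwise they include fewer than $k$ keys and meet fewer than $k$ other copies. Choose $t\in I$ whose color differs from the colors of these keys. An element of $H$ that acts as $g_t$ on the frame and trivially on those other copies agrees with $\tau_I$ on the objects involved. Since it preserves $S$, (ii) follows. □

A *path frame* has $T=\{1,\dots,h\}$, with steps colored by their residues modulo $k$. Its supports are $D(b)=\{1,\dots,\lambda(b)\}$, where $0\le\lambda(b)\le h$.

**Lemma 2** *For every formula $\varphi$ without TC there is a number $m(\varphi)$, depending only on $\varphi$ and $k$, with the following property. Let $S$ be given by Lemma 1 for a path frame. If $I$ is an interval of at least $m(\varphi)$ steps that is clear for $\mathbf a$, then $S\models\varphi(\mathbf a)$ iff $S\models\varphi(\tau_I\mathbf a)$.*

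**Proof.** We use induction on $\varphi$. For atoms, take $m=k$. For connectives and quantifiers over values, take the maximum of the numbers for the immediate subformulas.

Let $\varphi$ be an aggregate over $\psi$ that binds $w$ object variables, and put $m(\varphi)=(w+1)m(\psi)$. Divide $I$ into $w+1$ intervals of length at least $m(\psi)$. Each support splits at most one of them. So for every $w$-tuple $\mathbf b$ we can choose one of them, $I(\mathbf b)$, that is clear for $\mathbf b$. We make this choice independently of the sheets in $\mathbf b$.

The map $\beta(\mathbf b)=\tau_{I(\mathbf b)}\mathbf b$ is then an involution on $w$-tuples. Since $\tau_{I(\mathbf b)}\mathbf a=\tau_I\mathbf a$, the induction hypothesis gives, for every value $v$,

$$S\models\psi(\mathbf a,\mathbf b,v)\quad\text{iff}\quad S\models\psi(\tau_I\mathbf a,\beta(\mathbf b),v).$$

So the aggregate forms the same multiset at $\mathbf a$ and at $\tau_I\mathbf a$. □

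### A.2 Proof of Proposition 1

Use one unchanging auxiliary fluent, and let $\mathcal I$ interpret it as any bijection from the objects to $\{1,\dots,n\}$. Each non-derived fluent $F$ gets Reiter's axiom, with right-hand side

$$\gamma_F^+\vee(F(\mathbf x)\wedge\neg\gamma_F^-).\tag{6}$$

Here $\gamma_F^+$ and $\gamma_F^-$ collect the conditions under which the action causes $F(\mathbf x)$ to be true and false.

For each basic fluent, an aggregate applied to (6) gives a number coding its next extension, viewed as a set of tuples of numbers. For each derived fluent $P$, one relation on numbers tells from these codes and the numbers of $\mathbf x$ whether $P(\mathbf x)$ belongs to $R$ of the coded instance. This gives the axiom for $P$. □

### A.3 Proof of Proposition 2

For each derived fluent $P$, regression gives a formula $\varphi_P(z_1,\dots,z_{k+1},\mathbf x)$ expressing that $P(\mathbf x)$ holds after $\mathit{pick}(z_1),\dots,\mathit{pick}(z_{k+1})$. Let $h$ be at least $m(\varphi_P)$ for every $P$.

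Let $C$ be a layered instance of height $h$, and let $\mathbf a$ consist of objects that are plain or in layer 0. Take the path frame with the plain objects and labels of $C$ and $\mathbf a$, and one further label *end* in layer $h$.

Let $M$ consist of the facts $\mathit{Lock}_B(\mathbf z,\mathbf x)$ for which there are $f\in C$ and $\delta$ such that

1. $B(\mathbf x)=f+\delta$ and $\delta(0)=0$;
2. each member of $\mathbf z$ is a key or has label *end*;
3. whenever $f$ meets layers $t-1$ and $t$, the tuple $\mathbf z$ contains a key $z$ of the color of $t$ with $z(t)=\delta(t-1)+\delta(t)$;
4. if $f$ meets layer $h$, then $\mathbf z$ contains $(\mathit{end},\delta(h))$.

The set $M$ is invariant under each flip $g_t$. Indeed, the image of such a fact is witnessed by the same $f$, with $\delta$ changed at all layers from $t$ upward. Let $S$ be given by Lemma 1. In $S$, the basic fluents and *Has* are empty.

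Now pick $o_1,\dots,o_k$ and $(\mathit{end},e)$. We claim that the basic facts afterwards are exactly $C_e$.

Suppose that $\mathbf z$ consists of picked objects. Then condition 3 says that $\delta$ fits $f$. Condition 4 gives $\delta(h)=e$ if $f$ meets layer $h$, and otherwise we may reset $\delta(h)$ to $e$. So every fact produced lies in $C_e$.

Conversely, for a fact of $C_e$ of arity $r\ge1$, conditions 3 and 4 require at most $(r-1)+1$ picked objects. These can be padded by picked objects to an $r$-tuple $\mathbf z$. Nullary facts require none. The other copies of $M$ produce no additional facts. This proves the claim.

Consequently $P(\mathbf a)\in R(C_e)$ iff $S\models\varphi_P(o_1,\dots,o_k,(\mathit{end},e),\mathbf a)$. The whole set $T$ is clear for this tuple. The twist $\tau_T$ changes $e$ and fixes all the other members. By Lemma 2, the truth value does not depend on $e$. □

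### A.4 Proof of Proposition 3

Fix an instance $A$ and a fact $P(\mathbf a)\in R(A)$. We use the following terms.

- An instance $X$ is *good* if $P(\mathbf a)\in R(X)$.
- Objects not in $\mathbf a$ are *inner*. A *projection* is a homomorphism that fixes $\mathbf a$ and sends inner objects to inner objects.
- A *walk* is a sequence of inner objects in which consecutive members occur in a common fact. Connectedness refers to walks.
- A walk $b_0,\dots,b_n$ is *long* if some function $\lambda$ from inner objects to $\{0,\dots,h\}$ satisfies $\lambda(b_0)=0$, $\lambda(b_n)=h$, and $|\lambda(b_i)-\lambda(b_{i-1})|\le1$ for all $i$.

If a walk is not long, its endpoints are joined by a walk of at most $h$ objects, all taken from the given walk. To see this, consider distance from $b_0$ in the graph formed by the consecutive pairs. If $b_n$ had distance at least $h$, then this distance, truncated at $h$, would show that the walk is long.

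*Step 1. For every good $X$ there are a good $X'$ and a projection $X'\to X$ under which no walk has a long image.*

Given $\lambda$ on the inner objects of $X$, regard $X$ as a layered instance $C$ with $\mathbf a$ plain and all inner objects on sheet 0. Put $X^\lambda=C_1$. Since $C\subseteq C_0$ and $R$ is positive, $C_0$ is good. By $(\ast_h)$, so is $X^\lambda$. Forgetting sheets is a projection $X^\lambda\to X$.

In a fact of $X^\lambda$, objects whose layers differ by at most 1 lie on the same sheet. Objects of layer 0 lie on sheet 0, and objects of layer $h$ lie on sheet 1. So no walk in $X^\lambda$ has an image that $\lambda$ witnesses to be long.

List all functions $\lambda_1,\dots,\lambda_q$ from the inner objects of $X$ to $\{0,\dots,h\}$. Starting from $X$, apply the construction $q$ times. At stage $i$, use $\lambda_i$ composed with the projection to $X$ obtained so far. Let $X'$ be the result. A walk in $X'$ projects to a walk in the result of stage $i$, so $\lambda_i$ cannot witness that its image in $X$ is long. This proves Step 1.

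Applying Step 1 twice, we obtain a good instance $Z$ and projections

$$Z\xrightarrow{\ \rho\ }X\xrightarrow{\ \pi\ }A,$$

neither of which sends any walk to a long walk. Call $\pi(\rho(z))$ the *origin* of $z$.

*Step 2. Decomposing $Z$.*

We construct a forest of *cells*. Each cell $K$ is a nonempty connected set of inner objects of $Z$. It is equipped with an arbitrary base point $z_K\in K$ and a set $O_K$ of at most $h$ origins. Different nodes of the forest are treated as different cells even if they have the same members.

The roots are the connected components of the inner objects of $Z$, with $O_K=\emptyset$. The children of $K$ are the components of the set obtained from $K$ by removing all objects with origin in $O_K$.

Let $K'$ be a child of $K$. Some walk in $K$ joins $z_K$ to $z_{K'}$, and its image under $\rho$ is not long. So there is a walk $W_{K'}$ in $X$ from $\rho(z_K)$ to $\rho(z_{K'})$ with at most $h$ objects, all in $\rho(K)$. Put $O_{K'}=\pi(W_{K'})$.

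Consider a branch $K_0,K_1,\dots$ starting at a root, and write $W_i$ and $O_i$ for its walks and sets of origins. Every member of $O_i$ is the origin of an object of $K_{i-1}$, and $K_{i-1}$ has no objects with origin in $O_0\cup\dots\cup O_{i-2}$. Hence

$$O_i\cap O_j=\emptyset\quad\text{whenever }|i-j|\ge2.\tag{7}$$

Suppose that the branch reaches $K_{h+2}$. The walks $W_1,\dots,W_{h+2}$ join into one walk in $X$. For $c$ in its image under $\pi$, let $i(c)$ be the least $i$ with $c\in O_i$, and put $\lambda(c)=\min(h,i(c)-1)$. Extend $\lambda$ arbitrarily to the other inner objects of $A$.

By (7), we have $i(c)\in\{i-1,i\}$ for all $c\in O_i$. So along the image, $\lambda$ starts at 0, ends at $h$, and changes by at most 1 at each step. The image is long, a contradiction. Thus every branch ends at $K_{h+1}$ or earlier.

*Step 3. A pattern of bounded depth.*

For an inner object $z$ of $Z$, let $K(z)$ be the last cell containing it. The origin of $z$ belongs to $O_{K(z)}$. Let $Y$ be the image of $Z$ under the map that fixes $\mathbf a$ and sends $z$ to the pair consisting of $K(z)$ and the origin of $z$. Then $Y$ is good by positivity, and taking second components is a projection $Y\to A$.

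Order the inner objects of $Y$ according to the forest of cells, and linearly within each cell. This gives a forest with at most $h(h+1)$ objects on each branch. Two inner objects of $Z$ that occur in a common fact remain in a common cell until one of them is removed. So the inner objects of each fact of $Y$ lie on one branch.

Consider the property of an instance $A'$ and a tuple $\mathbf x$ that some homomorphism $Y\to A'$ sends $\mathbf a$ to $\mathbf x$. It is expressed by a first-order formula of quantifier depth at most $h(h+1)$. To write the formula, nest existential quantifiers along the forest and state each fact at its deepest inner object. Facts with no inner object, and the equalities among the members of $\mathbf a$, go outside all quantifiers.

This formula is true of $(A,\mathbf a)$, and by positivity it implies $P(\mathbf x)\in R(A')$. As $A$ and $\mathbf a$ vary, only finitely many inequivalent formulas arise, because their quantifier depth is bounded. Choose one instance $Y$ for each. The rules $P(\mathbf a)\leftarrow Y$, with objects read as variables, then define $P$. So $R$ is bounded. □

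### A.5 Proofs of Theorem 1 and Corollary 1

*From (a) to (b).* Use (6) for the non-derived fluents. Each derived fluent $P$ is defined by a first-order formula $\theta_P$ in the basic fluents. Its successor state axiom is obtained by substituting (6) for the basic atoms of $\theta_P$. The initial situation is described by $\forall\mathbf x(P(\mathbf x)\leftrightarrow\theta_P(\mathbf x))$.

*From (b) to (c), and from (c) to (d).* These are immediate.

*From (d) to (a).* Combine Propositions 2 and 3.

For Corollary 1, note that the axioms are Horn in *Caused*. So circumscription makes the derived facts caused in a situation equal to $R(A)$, where $A$ is its set of basic facts. The derived facts that hold initially form any superset of this set, and after an action they are the previous ones together with the newly caused ones.

If $R$ is bounded, add the disjunct $P(\mathbf x)$ to the successor state axiom above, and weaken the initial axiom to $\forall\mathbf x(\theta_P(\mathbf x)\to P(\mathbf x))$.

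Conversely, $E_{\mathit{key}}$ never removes a fact, and $R$ is monotonic. So Lin's theory and $\mathcal D(R,E_{\mathit{key}})$ behave identically from the initial states of the latter. Restricting $\mathcal I$ to expansions of those states does not increase multiplicity, and Theorem 1 applies. □

### A.6 Proof of Theorem 2

By Proposition 2, take $h\ge2$ satisfying $(\ast_h)$. Let $\theta$ be the isomorphism between the two neighborhoods. For each $x$ in the neighborhood of $\mathbf a$, rename $x$ as $(x,0)$ and $\theta(x)$ as $(x,1)$. Their layer is the distance from $\mathbf a$ to $x$, which equals the distance from $\mathbf b$ to $\theta(x)$. All other objects are plain.

This makes $A$ a layered instance $C$. Let $\sigma$ exchange the two sheets, so that $\sigma\mathbf a=\mathbf b$.

A fact meets at most two layers, and these are consecutive. So a fitting $\delta$ acts on it either trivially or as $\sigma$. A fact that does not meet layer $h$ either has only plain arguments or lies within one neighborhood. The set of these facts is invariant under $\sigma$, and it is reproduced exactly in both $C_0$ and $C_1$. A fact $f$ that meets layer $h$ contributes exactly $f$ to $C_0$ and exactly $\sigma f$ to $C_1$.

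Therefore $C_0=A$ and $C_1=\sigma A$. By $(\ast_h)$, we have $P(\mathbf a)\in R(A)$ iff $P(\mathbf a)\in R(\sigma A)$. The latter is equivalent to $P(\mathbf b)\in R(A)$. □

### A.7 Proof of Theorem 3

Suppose that a subexponential TC-compilation exists, and let $k$ be as in Section A.1.

A *tree frame* is built from a complete binary tree. For each leaf $l$ it has steps $(l,1),\dots,(l,k)$, where $(l,i)$ has color $i$. Each leaf $l$ has labels $l_0,\dots,l_k$, with $D(l_i)=\{(l,1),\dots,(l,i)\}$, and we identify $l$ with $l_k$. Each internal node is a label whose support is the union of the supports of its children.

A label $b$ is *inside* a node $v$ if $\emptyset\ne D(b)\subsetneq D(v)$. Any two supports are nested or disjoint. So $D(v)$ is clear for a tuple exactly when no label of the tuple is inside $v$.

**Lemma 3** *Let $v$ have height at least $m+2c$, and let $X_1,\dots,X_L$ be sets of labels, each with at most $c$ members inside $v$. Then the subtree of $v$ has nodes $v_1,\dots,v_L$ of height at least $m$ such that*

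- *no member of $X_i$ is inside $v_i$;*
- *for $b\in X_i\cap X_{i+1}$, the support $D(b)$ contains both $D(v_i)$ and $D(v_{i+1})$, or meets neither.*

**Proof.** We use induction on $c$. If $c=0$, take $v_i=v$.

Otherwise call $i$ *critical* for a grandchild $u$ of $v$ if $c$ members of $X_i$ are inside $u$. An index is critical for at most one of the four grandchildren. Cut the sequence $1,\dots,L$ after each critical index. For each piece, choose a grandchild for which neither its last index nor the last index of the preceding piece is critical. Within the piece, each $X_i$ has at most $c-1$ members inside that grandchild, so the induction hypothesis applies there.

It remains to check a cut after an index $i$ that is critical for $u$. Both $v_i$ and $v_{i+1}$ lie in subtrees of grandchildren other than $u$. A member of $X_i$ is either inside $u$ or not inside $v$. In both cases the second condition holds. □

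We now prove the analogue of Lemma 2 for tree frames and formulas with TC: for every $\varphi$ there is $m(\varphi)$ such that, in any state given by Lemma 1, $\varphi$ has the same truth value at $\mathbf a$ and $\tau_{D(v)}\mathbf a$, whenever $v$ has height at least $m(\varphi)$ and $D(v)$ is clear for $\mathbf a$.

For atoms take $m=0$, since $D(v)$ contains all colors. Connectives and quantifiers over values are treated as before. For an aggregate over $\psi$ binding $w$ object variables, take $m(\psi)+w$. The node $v$ has $2^w>w$ descendants at depth $w$, and each label is inside at most one of them. The bijection argument of Lemma 2 applies to their supports.

Let $\varphi$ be $\mathrm{TC}_{\mathbf x,\mathbf y}[\psi]$, where $\mathbf x$ has $w$ object variables, and take $m(\varphi)=m(\psi)+4w$. Suppose that $\varphi(\mathbf a)$ is witnessed by tuples $\mathbf d_0,\dots,\mathbf d_L$. Apply Lemma 3 with $c=2w$ and $m=m(\psi)$, taking for $X_i$ the labels in $\mathbf d_{i-1}$ and $\mathbf d_i$. Write $\tau^i$ for $\tau_{D(v_i)}$. The induction hypothesis gives

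$$\psi(\tau_{D(v)}\mathbf a,\ \tau^i\mathbf d_{i-1},\ \tau^i\mathbf d_i)\qquad(1\le i\le L).$$

Lemma 3 gives $\tau^i\mathbf d_i=\tau^{i+1}\mathbf d_i$, so these steps join into one sequence. The objects of $\mathbf d_0$ and $\mathbf d_L$ belong to $\mathbf a$, so the new endpoints are their images under $\tau_{D(v)}$. Thus $\varphi(\tau_{D(v)}\mathbf a)$ holds. The converse follows because twists are involutions that preserve labels. This completes the induction.

Finally, let $\varphi(z_1,\dots,z_k,x)$ be the regression of $\mathit{On}(x)$ through $\mathit{pick}(z_1),\dots,\mathit{pick}(z_k)$. Take the tree frame of height $m(\varphi)$. Let $M$ consist of the following facts, for all bits $y,y'$:

- $\mathit{Has}((l_0,0))$, for each leaf $l$;
- $\mathit{Gate}\big((l_{i-1},y),\,z,\,(l_i,y+z(l,i))\big)$, for each leaf $l$, each $i\in\{1,\dots,k\}$ and each key $z$ of color $i$;
- $\mathit{Gate}\big((u,y),(u',y'),(v,y+y')\big)$, for each internal node $v$ with children $u,u'$.

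Every flip preserves these equations between bits and fixes the objects $(l_0,0)$. So $M$ is invariant under $G$, and Lemma 1 gives a state $S$.

After $o_1,\dots,o_k$ are picked, the objects of the frame satisfying *On* are exactly these keys and the objects on sheet 0. So $\varphi(o_1,\dots,o_k,(\mathit{root},y))$ holds in $S$ for $y=0$ and fails for $y=1$. But $D(\mathit{root})$ is clear for these two tuples, and its twist exchanges them. This is a contradiction. □
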